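# The Price of Learning to Control from Bilinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an unknown, stable linear system with Gaussian noise can be controlled when it is seen only through bilinear observations. For quadratic costs, we prove that the minimax regret over $T$ steps is $T^{2/3}$ up to logarithmic factors. If $N\le T^2$ free samples are available beforehand, it is $\min\{T^{2/3},T/\sqrt N\}$ up to logarithmic factors. The rates familiar from linear observations, $\sqrt T$ regret and $1/N$ excess cost per step, are therefore out of reach for every method. The lower bound already holds for a controllable and observable system with three states and one unknown number. The matching upper bound competes with the optimal nonlinear feedback policy, and is attained by estimating the system from white inputs and then planning.

## 1 Introduction

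When a system is measured by acting on it, one signal must serve as both probe and control. Sattar, Jedra and Dean [1] model this observer effect by a linear state equation with the observation $y_t=u_t^\top Cx_t+z_t$. They estimate the Markov parameters from $N$ samples at the rate $\tilde O(N^{-1/2})$, and end by asking what control performance can be achieved from limited data.

For linear observations, that is, linear quadratic Gaussian (LQG) control, the answer is well understood. A model error $\varepsilon$ costs only $O(\varepsilon^2)$ per step [2], so $N$ samples give excess cost $\tilde O(1/N)$. Stable systems with output costs can be controlled online with regret $\tilde O(\sqrt T)$ [3]. See [4, 5, 6] for lower bounds and finer results. Since the estimation rate of [1] matches the linear one, it is natural to expect the same control rates. We show that both exponents change, and we determine the new ones.

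Earlier work on control from bilinear observations concerns the planning problem. The separation principle fails, and a two-step scalar problem can have two distinct optimal inputs [7]. Belief-space predictive control is developed in [8], and the gaps between open-loop, certainty-equivalent and optimal control are studied in [9]. The tutorial [10] surveys the area. The closest learning result is due to Choi et al. [11], who obtain $\tilde O(T^{2/3})$ regret by explore-then-commit when $y_t$ itself is the reward, the inputs lie in a cube, and the benchmark is open-loop. Here the cost is unobserved, the inputs are unconstrained, and the benchmark is the best feedback policy. To our knowledge, no upper or lower bound on the cost of learning was known in this setting.

The exponent $2/3$ is familiar from finite problems in which information must be bought with a suboptimal action [12, 13]. We show that bilinear observations create this structure even under a strongly convex cost.

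**Contributions:**

- **Lower bound:** Every learner suffers regret of order $\min\{T^{2/3},T/\sqrt N\}$ on an explicit family. With $p$ inputs and memory $L$, the online bound grows to $(p^2L)^{1/3}T^{2/3}$, so the parameter count $p^2L$ of [1] also enters the cost of control (Theorem 3.2).
- **Matching upper bound:** Planning with a wrong model loses at most linearly in the error of the Markov parameters and noise autocovariances, up to logarithms (Theorem 3.3). The main step is a horizon-free regularity bound for the value function, which has no closed form in general.
- **An exactly solvable example:** We solve a family of these control problems in the long-horizon limit. Its optimal cost has a corner as a function of the dynamics (Proposition 4.1).

Section 2 formulates the problem, and Section 3 states the main results. Section 4 presents the example, Section 5 gives the proofs, and Section 6 lists open questions.

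### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $(s)_+=\max\{s,0\}$. The symbol $\gtrsim$ hides absolute constants. The letter $K$ denotes a positive constant that depends only on $(n,p,\kappa,\rho)$ below and may change from line to line. Variables with a negative time index are zero.

## 2 Problem Formulation

Consider the system
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t,\qquad x_0=0, \tag{2.1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R$. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $z_t\sim\mathcal N(0,\sigma_z^2)$ are mutually independent. All of $\theta=(A,B,C,\Sigma_w,\sigma_z)$ is unknown.

**Assumption 1** (Model class). For given $\kappa\ge1$ and $\rho\in(0,1)$, the system lies in the compact class $\mathcal M$ defined by
$$
\|A^k\|\le\kappa\rho^k\ \ (k\ge0),\qquad \|B\|,\|C\|\le\kappa,\qquad \kappa^{-1}I\preceq\Sigma_w\preceq\kappa I,\qquad \kappa^{-1}\le\sigma_z^2\le\kappa .
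$$

A policy $\pi$ chooses $u_t$ from $(u_s,y_s)_{s<t}$ and an independent random seed. Its cost and the optimal cost are
$$
J_T(\pi,\theta)=\mathbb E\sum_{t=0}^{T-1}\big(\|Cx_t\|^2+\|u_t\|^2\big),\qquad J_T^\star(\theta)=\inf_\pi J_T(\pi,\theta).
$$
We penalize $Cx_t$ because the basis of the state is not identifiable.

A *learner with $N$ free samples* first runs a separate experiment of length $N$ on (2.1). The inputs of this experiment may be adaptive, subject to $\mathbb E\sum_t\|u_t\|^2\le pN$, which is the energy of the isotropic design in [1]. The learner then controls a fresh trajectory of length $T$. Its regret $\mathrm{Reg}_T(\theta)$ is its expected cost on that trajectory minus $J^\star_T(\theta)$. We study
$$
\mathcal R(T,N)=\inf_{\text{learners}}\ \sup_{\theta\in\mathcal M}\mathrm{Reg}_T(\theta).
$$

### 2.1 Planning in Belief Space

Under any policy, the state given the past has a Gaussian law $\mathcal N(\mu_t,P_t)$ computed by the Kalman filter [7, Lemma 1]. Define
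$$
\varsigma_t^2=\sigma_z^2+u_t^\top CP_tC^\top u_t,\qquad \nu_t=\frac{y_t-u_t^\top C\mu_t}{\varsigma_t},\qquad g_t=\frac{AP_tC^\top u_t}{\varsigma_t}.
$$
The filter is
$$
\mu_{t+1}=A\mu_t+Bu_t+g_t\nu_t,\qquad P_{t+1}=\Sigma_w+A\big(P_t^{-1}+\sigma_z^{-2}C^\top u_tu_t^\top C\big)^{-1}A^\top . \tag{2.2}
$$
The innovations $\nu_t$ are i.i.d. standard normal and carry the same information as the observations. We may therefore regard policies as functions of the innovations.

Let $\Gamma=\sum_{k\ge0}A^k\Sigma_w(A^k)^\top$. The set $\mathcal P=\{P:\Sigma_w\preceq P\preceq\Gamma\}$ is invariant under (2.2). With the stage cost $\ell(\mu,P,u)=\|C\mu\|^2+\operatorname{tr}(CPC^\top)+\|u\|^2$, the optimal $h$-step cost satisfies $V_0=0$ and
$$
V_{h+1}(\mu,P)=\min_u\big\{\ell(\mu,P,u)+\mathbb E\,V_h(\mu_+,P_+)\big\}, \tag{2.3}
$$
where $(\mu_+,P_+)$ is the update (2.2). Zero inputs give $0\le V_h\le K(h+\|\mu\|^2)$, and $\ell$ is coercive in $u$. By induction, $V_h$ is continuous and (2.3) has a measurable minimizer.

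## 3 Main Results on Learning to Control

**Theorem 3.1** (Minimax Regret). *Let $n,p\ge3$, $\kappa\ge16$ and $\rho\in[1/2,1)$. For $T\ge10$ and $N\ge0$, put $r=\min\{T^{2/3},T/\sqrt N\}$. Then*
$$
r/K\ \le\ \mathcal R(T,N)\ \le\ K(1+r)\log^8T .
$$
*The upper bound holds for every class satisfying Assumption 1.*

The proof is completed in Section 5.3. For $N=0$ the minimax regret is $\tilde\Theta(T^{2/3})$. For $T^{2/3}\le N\le T^2$ the excess cost per step is $\tilde\Theta(N^{-1/2})$. The estimation rate of [1] thus passes to control without being squared, whatever the estimator, experiment or controller.

### 3.1 Lower Bound

Fix $m,L\ge1$. The state has blocks $x^1_t,\dots,x^{L+2}_t\in\mathbb R^m$, and the input is $u_t=(a_t,b_t,c_t)$ with blocks in $\mathbb R^m$, so $p=3m$. For $m\times m$ matrices $\Theta=(\Theta_1,\dots,\Theta_L)$, let
$$
\begin{aligned}
x^1_{t+1}&=a_t+w^1_t,\\
x^{k+1}_{t+1}&=x^k_t+\Theta_ka_t+w^{k+1}_t\qquad(1\le k\le L),\\
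x^{L+2}_{t+1}&=x^{L+1}_t+b_t+w^{L+2}_t,\\
y_t&=a_t^\top x^1_t+c_t^\top x^{L+2}_t+z_t,
\end{aligned} \tag{3.1}
$$
with $\Sigma_w=I$ and $\sigma_z=1/4$. Thus $Cx_t=(x^1_t,0,x^{L+2}_t)$, and $A$ is a nilpotent shift. Every system in the family is controllable from $a_t$ and observable from the last block. Only $\Theta$ is unknown, and we identify a system with its $\Theta$.

One may picture a conveyor belt. The probe $a_t$ inspects each item as it enters, and $b_t$ corrects it before it leaves. Probing has an unknown side effect $\Theta$ along the belt, which can be seen only by inspecting the exit with $c_t$.

**Theorem 3.2** (Lower Bound). *Let $m\ge2$ and $L\ge1$, or $m=L=1$. Let $T\ge4L+6$. Given any learner with $N$ free samples, set*
$$
\varepsilon=\varepsilon_0\min\Big\{1,\ \sqrt{\frac{m^2L}{pN+\mathrm{Reg}_T(0)}}\Big\},
$$
*where $\varepsilon_0>0$ is an absolute constant. Then some $\Theta$ with $\sum_k\|\Theta_k\|\le\varepsilon$ satisfies $\mathrm{Reg}_T(\Theta)\ge\varepsilon T/200$. Consequently,*
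$$
\sup_{\sum_k\|\Theta_k\|\le1}\mathrm{Reg}_T(\Theta)\ \gtrsim\ \min\Big\{T,\ (p^2L)^{1/3}T^{2/3},\ T\sqrt{pL/N}\Big\}. \tag{3.2}
$$

The proof is in Section 5.1. The first statement is a trade-off: low regret on the single system $\Theta=0$ forces high regret on a nearby system.

### 3.2 Matching Upper Bound

Planning requires the noise statistics as well as the Markov parameters. Let $G_k=CA^kB$ and $R_k=CA^k\Gamma C^\top$, and define
$$
d(\theta,\theta')=\sum_{k\ge0}\big(\|G_k-G_k'\|+\|R_k-R_k'\|\big)+|\sigma_z^2-\sigma_z'^2| .
$$
This distance does not depend on the realization, so we need no controllability or observability assumption.

For $h\le T$, the *guarded policy* of a model $\theta'$ runs the $\theta'$-filter from $(0,\Gamma')$ and applies the $\theta'$-optimal $h$-step feedback. After a computed innovation first exceeds $\bar\nu=1+8\sqrt{\log T}$ in absolute value, it applies zero inputs.

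**Theorem 3.3** (Planning with a Wrong Model). *Let $\theta,\theta'\in\mathcal M$, $T\ge10$ and $h\le T$. On the system $\theta$ started from $\mathcal N(0,\Gamma)$, the guarded policy of $\theta'$ has expected cost at most*
$$
V_h(0,\Gamma)+K\big(1+h\,d(\theta,\theta')\log^7T\big).
$$

The proof is in Section 5.2. It remains to supply a model. The following lemma, proved in Appendix A.3, uses moment versions of the regressions in [1] and [19].

**Lemma 3.4** (Estimation). *From $M\ge2$ steps of (2.1) with i.i.d. $\mathcal N(0,I)$ inputs, one can construct $\hat\theta\in\mathcal M$ with $\mathbb E\,d(\hat\theta,\theta)\le K\log M/\sqrt M$.*

## 4 An Exactly Solvable Example

For $m=L=1$, the family (3.1) has three states and one unknown number.

**Proposition 4.1** (A Corner in the Optimal Cost). *For $m=L=1$ and $|\Theta|\le1$,*
$$
\lim_{T\to\infty}\frac{J^\star_T(\Theta)}{T}=4-\frac12\Big(1-\frac14\sqrt{4+(1-|\Theta|)^2}\Big)^2 .
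$$
*The limit is attained with $c_t=0$ and a probe $a_t$ of fixed nonzero magnitude. The probe's sign is constant if $\Theta\le0$ and alternates if $\Theta>0$.*

The proof is in Section 5.1. The information gained by a probe depends only on its magnitude, which produces a double well like the two-step one in [7]. The side effect couples consecutive signs through $\Theta a_{t-1}a_t$. Using the wrong sign pattern therefore costs order $|\Theta|$ per step.

Neither pattern reveals $\Theta$. Finding its sign requires energy of order $\Theta^{-2}$ in the otherwise useless input $c_t$. Balancing $T|\Theta|$ against $\Theta^{-2}$ gives $T^{2/3}$.

The difficulty is caused by the bilinear observation. If $y_t$ is replaced by a noisy linear measurement of $Cx_t$, the information term $f$ in (5.2) below becomes a constant. One policy, with $a_t=c_t=0$, is then optimal for every $\Theta$ in this example.

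## 5 Proofs of Main Results

### 5.1 Lower Bound

Let $H=T-L-2$, and define
$$
\xi_t=w^1_{t-1},\qquad \eta_t=\sum_{k=2}^{L+2}w^k_{t+k-2},\qquad \Delta_t=\sum_{k=1}^L\Theta_ka_{t+k-1}.
$$
Unrolling (3.1) gives
$$
x^1_t=a_{t-1}+\xi_t,\qquad x^{L+2}_{t+L+1}=x^1_t+\Delta_t+b_{t+L}+\eta_t . \tag{5.1}
$$
The variables $\xi_t,\eta_t,z_t$ are mutually independent, and $\operatorname{Cov}(\eta_t)\succeq I$ for $t\ge-L$. Set
$$
D=\sum_{t=0}^{T-1}\Big[\big(\|a_t\|^2-\tfrac12\big)_++\|c_t\|^2\Big],\qquad X=\sum_{t=1}^H\langle x^1_t,\Delta_t\rangle .
$$
We first eliminate the actuator $b_t$, in the spirit of classical measurement control [14].

**Lemma 5.1** (Cost Decomposition).

(a) *Every policy of finite cost satisfies $J_T(\pi,\Theta)\ge J^\star_T(0)+\mathbb E[D+X]$.*

(b) *Suppose $T\ge4L+6$ and $\sum_k\|\Theta_k\|\le\varepsilon\le1/25$. Suppose there are unit vectors $e_t$, $t\ge0$, with $\Theta_ke_{t+k}=-(\varepsilon/L)e_t$ for all $t,k$. Then $J_T^\star(\Theta)\le J_T^\star(0)-\varepsilon T/100$.*

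**Proof.** Fix $t\in[-L,H]$. Let $\mathcal G_t$ be generated by the seed, all $(\xi_s,\eta_s,z_s)$ with $s\ne t$, and $\tilde y_t=a_t^\top\xi_t+z_t$. By (5.1), all inputs up to time $t+L$ are $\mathcal G_t$-measurable. Moreover, $a_t$ depends only on the seed and on $(\xi_s,\eta_s,z_s)_{s<t}$. Hence, for $t\ge1$,
$$
\hat\xi_t:=\mathbb E[\xi_t\mid\mathcal G_t]=\frac{a_t\tilde y_t}{\sigma_z^2+\|a_t\|^2},\qquad \tfrac12\mathbb E\|\hat\xi_t\|^2=\mathbb Ef(\|a_t\|^2),\qquad f(s):=\frac{s}{2(\sigma_z^2+s)} .
$$
For $t\le0$ we have $\xi_t=\hat\xi_t=0$.

Put $v_t=\hat\xi_t+a_{t-1}+\Delta_t$. Conditioning on $\mathcal G_t$ gives
$$
\mathbb E\big[\|x^{L+2}_{t+L+1}\|^2+\|b_{t+L}\|^2\big]=\mathbb E\|\xi_t+\eta_t\|^2-\mathbb E\|\hat\xi_t\|^2+\mathbb E\big[\|v_t+b_{t+L}\|^2+\|b_{t+L}\|^2\big].
$$
The last bracket is at least $\frac12\|v_t\|^2$, with equality at $b_{t+L}=-v_t/2$. Since $\mathbb E\langle\xi_t,a_{t-1}\rangle=0$,
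$$
\tfrac12\mathbb E\|v_t\|^2=\mathbb E\big[\tfrac12\|\hat\xi_t\|^2+\tfrac12\|a_{t-1}\|^2+\langle x_t^1,\Delta_t\rangle+\tfrac12\|\Delta_t\|^2\big].
$$
Summing over $t$ and adding the costs of $a_t$, $c_t$ and $x^1_t$ yields
$$
J_T(\pi,\Theta)\ge \bar J_T+\mathbb E\Big[\sum_{t=0}^{T-1}\big(\psi_t(\|a_t\|^2)+\|c_t\|^2\big)+X+\frac12\sum_{t=-L}^H\|\Delta_t\|^2\Big], \tag{5.2}
$$
where
$$
\begin{aligned}
\bar J_T&=\sum_{t=0}^{T-1}\mathbb E\|\xi_t\|^2+\sum_{t=-L}^H\mathbb E\|\xi_t+\eta_t\|^2,\\
\psi_t(s)&=\big(1+\mathbf 1_{t\le T-2}+\tfrac12\mathbf 1_{t\le H-1}\big)s-\mathbf 1_{1\le t\le H}\,f(s).
\end{aligned}
$$
For any deterministic sequence $(a_t)$, equality holds with $c_t=0$, $b_{t+L}=-v_t/2$ and $b_{T-1}=0$. This policy is admissible because then $\tilde y_t=y_t-a_t^\top a_{t-1}$.

Let $s_t$ minimize $\psi_t$ on $[0,\infty)$. It follows that $J^\star_T(0)=\bar J_T+\sum_t\psi_t(s_t)$. We have $\psi_t(s)\ge s-\frac12$ and $\psi_t(s_t)\le\psi_t(0)=0$. Hence $s_t\le\frac12$ and $\psi_t(s)-\psi_t(s_t)\ge(s-\frac12)_+$, which proves (a).

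For (b), take $a_t=\sqrt{s_t}\,e_t$. Then
$$
\mathbb EX=-\frac\varepsilon L\sum_{t=1}^H\sum_{k=1}^L\sqrt{s_{t-1}s_{t+k-1}} .
$$
For $1\le t\le H-1$, differentiation gives $s_t=80^{-1/2}-1/16>1/25$. There are $T-2L-3\ge T/2$ indices with $2\le t\le H-L$, so $\mathbb EX\le-\varepsilon T/50$. Also, $\frac12\sum_t\|\Delta_t\|^2\le\varepsilon^2T/4\le\varepsilon T/100$. Equality in (5.2) now gives (b). ∎

#### 5.1.1 Proof of Theorem 3.2

We compare $\Theta=0$ with a mixture of alternatives. Hiding the signal in a random direction is familiar from bandit phase retrieval [15]. Here we also hide its frequency. Take $\varepsilon_0=10^{-8}$. We may assume that $\mathrm{Reg}_T(0)$ and the regret averaged over the mixture are finite.

**• Step 1) The prior.** For $m\ge2$, let $U\in\mathbb R^{m\times2}$ be a uniformly random orthonormal frame, and let $\omega$ be independent and uniform on $[0,2\pi)$. Writing $\mathrm{Rot}$ for planar rotation, set
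$$
\Theta_k=-\frac\varepsilon L\,U\,\mathrm{Rot}(-k\omega)\,U^\top,\qquad e_t=U\,\mathrm{Rot}(t\omega)(1,0)^\top .
$$
For $m=L=1$, let $U=1$, let $\omega$ be a uniform sign, and set $\Theta_1=-\varepsilon\omega$ and $e_t=\omega^t$.

In both cases Lemma 5.1(b) applies, and $\mathbb E[\Theta\mid U]=0$. Moreover, for fixed vectors $c,q_1,\dots,q_L$,
$$
\mathbb E\Big(\sum_kc^\top\Theta_kq_k\Big)^2\le\frac{4\varepsilon^2}{m^2L^2}\|c\|^2\sum_k\|q_k\|^2. \tag{5.3}
$$
This is immediate for $m=1$. For $m\ge2$, given $U$, the summands have the form $\frac\varepsilon L\|U^\top c\|\|U^\top q_k\|\cos(k\omega+\phi_k)$ and are orthogonal as functions of $\omega$. Then (5.3) follows from Cauchy–Schwarz and $\mathbb E\|U^\top c\|^4=8\|c\|^4/(m(m+2))$.

**• Step 2) Regret bounds information.** Let the transcript consist of the seed together with all $\xi_t$ and $y_t$ of both trajectories. Let $\mathbb P_1$ be the joint law of $(U,\omega)$ and the transcript when the system is $\Theta$. Let $\mathbb P_0$ be the joint law when the system is $0$.

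Condition on the seed, all the $\xi_s$, and the earlier observations. By (5.1), $y_t$ is then Gaussian, and its mean depends on $\Theta$ only through $c_t^\top\Delta_{t-L-1}$, which vanishes at $t=0$. For $t\ge1$, its variance does not depend on $\Theta$ and is at least $\sigma_z^2+\|c_t\|^2$. The chain rule and (5.3) give
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{2\varepsilon^2}{m^2L}\,\mathbb E_0\sum_t\frac{\|c_t\|^2\,\bar s_t}{\sigma_z^2+\|c_t\|^2},\qquad \bar s_t=\frac1L\sum_{k=2}^{L+1}\|a_{t-k}\|^2,
$$
where the sum covers both trajectories.

The free experiment contributes at most $pN$ to the expectation. On the controlled trajectory, each term is at most $8\|c_t\|^2+(\bar s_t-\frac12)_+$, so by convexity these terms sum to at most $8D$. Lemma 5.1(a) at $\Theta=0$ gives $\mathbb E_0D\le\mathrm{Reg}_T(0)$. Thus the divergence is at most $16\varepsilon_0^2$, and Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le3\varepsilon_0$.

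**• Step 3) The learner cannot exploit $\Theta$.** Regard $X$ as a function of $(U,\omega)$ and the transcript. On the controlled trajectory, let
$$
Z=\sum_{t=0}^{T-1}\|a_t\|^2,\qquad Y=\sum_{t=1}^H\|U^\top\xi_t\|^2,\qquad W=Z+Y .
$$
Cauchy–Schwarz gives $|X|\le\varepsilon(\sqrt Z+\sqrt Y)\sqrt Z\le2\varepsilon W$. Let $\mathcal E=\{W\le\lambda T\}$ with $\lambda=8000$.

Under $\mathbb P_0$, the variable $\omega$ is independent of $U$ and the transcript. Since $X$ is linear in $\Theta$ and $\mathcal E$ does not involve $\omega$, we have $\mathbb E_0[X\mathbf 1_{\mathcal E}]=0$. Step 2 then gives
$$
|\mathbb E_1[X\mathbf 1_{\mathcal E}]|\le12\varepsilon_0\lambda\,\varepsilon T .
$$

Outside $\mathcal E$, we have $Z\le T/2+D\le W/4+D$ and $Y\le W/4+Y^2/W$. Hence $W\le2D+2Y^2/(\lambda T)$. The variable $Y$ is chi-square with at most $2T$ degrees of freedom, so $\mathbb E_1Y^2\le5T^2$. Therefore
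$$
\mathbb E_1[|X|\mathbf 1_{\mathcal E^c}]\le4\varepsilon\,\mathbb E_1D+20\varepsilon T/\lambda .
$$
Since $4\varepsilon\le1$, these bounds give
$$
\mathbb E_1[D+X]\ge-(12\varepsilon_0\lambda+20/\lambda)\,\varepsilon T\ge-\varepsilon T/200 .
$$

**• Step 4) Conclusion.** By the two parts of Lemma 5.1, the regret averaged over the prior is at least $\varepsilon T/100-\varepsilon T/200$. This proves the first claim.

If $S$ is the supremum in (3.2), then $\mathrm{Reg}_T(0)\le S$, so $S\gtrsim T\min\{1,\sqrt{m^2L/(pN+S)}\}$. Treating the cases $S\ge pN$ and $S<pN$ separately gives (3.2). ∎

#### 5.1.2 Proof of Proposition 4.1

Here $\Delta_t=\Theta a_t$ is independent of $\xi_t$, so
$$
\mathbb EX=\Theta\sum_{t=1}^H\mathbb E[a_{t-1}a_t]\ge-|\Theta|\sum_{t=0}^H\mathbb Ea_t^2 .
$$
Also $\bar J_T=4T+O(1)$. With $\alpha=2+\frac12(1-|\Theta|)^2$, inequality (5.2) gives
$$
J^\star_T(\Theta)\ge4T+T\min_{s\ge0}\{\alpha s-f(s)\}-O(1).
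$$
The minimum equals $-\frac12(1-\sigma_z\sqrt{2\alpha})^2$ and is attained at $s=\sigma_z/\sqrt{2\alpha}-\sigma_z^2>0$. Taking $|a_t|=\sqrt s$ with the stated signs gives equality up to $O(1)$. ∎

### 5.2 Planning with a Wrong Model

We use two facts about the filter, proved in Appendix A.

**Lemma 5.2** (Forgetting). *On $\mathcal P$, $\|g_t\|\le K$ for every input. There is $\gamma\in[\sqrt\rho,1)$, depending only on the class, with the following property. Any two filters of the same model, started in $\mathcal P$ and given the same inputs, satisfy $\|P_t-P_t'\|+\|g_t-g_t'\|\le K\gamma^t$.*

**Lemma 5.3** (Filter Sensitivity). *Let $\beta\ge1$. Give the same record $(u_s,y_s)_{s<t}$, with $\|u_s\|\le\beta$ and $|y_s|\le\beta^2$, to the filters of $\theta,\theta'\in\mathcal M$ started from $(0,\Gamma)$ and $(0,\Gamma')$. Then*
$$
\|C\mu_t-C'\mu_t'\|+\|CP_tC^\top-C'P_t'C'^\top\|\le K\beta^9d(\theta,\theta').
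$$

The next lemma is the main step. Define the relative value $\bar V_h(\mu,P)=V_h(\mu,P)-V_h(0,\Gamma)$.

**Lemma 5.4** (Horizon-Free Regularity). *For all $h$, all $\mu,\mu'$ and all $P\in\mathcal P$,*
$$
-K(1+\|\mu\|)\le\bar V_h(\mu,P)\le K(1+\|\mu\|^2), \tag{5.4}
$$
$$
|V_h(\mu,P)-V_h(\mu',P)|\le K(1+\|\mu\|+\|\mu'\|)\,\|\mu-\mu'\|. \tag{5.5}
$$

**Proof.**

**• Step 1) Wait, then imitate.** Let $(\mu_t,P_t,u_t)_{t<h}$ be the optimal trajectory from $(\mu,P)$, viewed as a function of the innovations. Put $E_t=\mathbb E\|u_t\|^2$ and $M_t=\mathbb E\|\mu_t\|^2$, with both set to zero for $t\ge h$.

Fix $j\ge0$. From another belief $(\mu',P')$ with $P'\in\mathcal P$, play $u_t'=u_t\mathbf 1_{t\ge j}$, using the same function of the innovations. Before time $j$ we have $\mu'_t=A^t\mu'$, so these steps cost at most $K(j+\|\mu'\|^2)$ in total.

From time $j$ on, the inputs agree, and $\delta_t=\mu_t'-\mu_t$ obeys $\delta_{t+1}=A\delta_t+(g_t'-g_t)\nu_t$. By Lemma 5.2,
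$$
(\mathbb E\|\delta_t\|^2)^{1/2}\le K\gamma^{t-j}\big(1+\|\mu'\|+\sqrt{M_j}\big).
$$
The expected stage costs at time $t\ge j$ therefore differ by at most $K\gamma^{t-j}(1+\|\mu'\|^2+M_j+M_t)$. Summing gives
$$
V_h(\mu',P')-V_h(\mu,P)\le K(1+j+\|\mu'\|^2)-\sum_{t<j}E_t+K\sum_{t\ge j}\gamma^{t-j}M_t . \tag{5.6}
$$

**• Step 2) Randomize the waiting time.** We have no horizon-free bound on $M_t$ yet, so we pay for the last term with the input energy saved while waiting. Let $0<q\le1-\sqrt\gamma$ and $\bar E=\sum_t(1-q)^tE_t$. Stability and $\|g_t\|\le K$ give
$$
M_t\le K\Big(1+\rho^t\|\mu\|^2+\sum_{s<t}\rho^{t-s}E_s\Big),\qquad\text{so}\qquad\sum_t(1-q)^tM_t\le K\big(q^{-1}+\|\mu\|^2+\bar E\big).
$$
Average (5.6) over $j$ with weights $q(1-q)^j$. The negative term becomes $-(1-q)\bar E$, and the last term is at most $Kq\sum_t(1-q)^tM_t$. Hence
$$
V_h(\mu',P')-V_h(\mu,P)\le K\big(q^{-1}+\|\mu'\|^2+q\|\mu\|^2\big)+\big(Kq-(1-q)\big)\bar E .
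$$
Take $q=q_0/(1+\|\mu\|)$, with $q_0$ a small constant depending only on the class. The coefficient of $\bar E$ is then negative, so the difference is at most $K(1+\|\mu\|+\|\mu'\|^2)$. Setting either belief to $(0,\Gamma)$ proves (5.4).

**• Step 3) Concavity.** Fix a policy as a function of the innovations. Then $P_t$ and $g_t$ do not depend on the initial mean $\mu$. The cost is $\sum_{t<h}\|CA^t\mu\|^2$ plus an affine function of $\mu$. Taking the infimum over policies shows that
$$
F(\mu)=\bar V_h(\mu,P)-\sum_{t<h}\|CA^t\mu\|^2
$$
is concave. By (5.4), $|F(\mu)|\le K(1+\|\mu\|^2)$.

A concave function bounded in absolute value by $b$ on a ball of radius $2\varrho$ is $(2b/\varrho)$-Lipschitz on the concentric ball of radius $\varrho$. Taking $\varrho=1+\|\mu\|+\|\mu'\|$ gives (5.5). ∎

Regularity implies that the optimal controller stays bounded even when its innovations are generated by a different system.

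**Lemma 5.5** (Pathwise Bound). *Run (2.2) from $(0,\Gamma)$ under the optimal $h$-step feedback, with arbitrary real numbers $\nu_t$. Then, for $t<h$,*
$$
\|\mu_t\|+\|u_t\|\le K\big(1+\max_{s<t}|\nu_s|\big).
$$

**Proof.** Let $v_t=\bar V_{h-t}(\mu_t,P_t)$. A zero input leaves the belief $(0,\Gamma)$ unchanged, so $V_{k+1}(0,\Gamma)\le V_k(0,\Gamma)+K$. Combining this with (2.3) and (5.5) gives
$$
v_{t+1}\le v_t-\|u_t\|^2+K\big(1+\|\mu_t\|+\|u_t\|+|\nu_t|\big)(1+|\nu_t|).
$$
The function $\varphi(\mu)=\sum_{k\ge0}\|A^k\mu\|^2$ satisfies
$$
\varphi(\mu_{t+1})\le\varphi(\mu_t)-\tfrac12\|\mu_t\|^2+K_1(\|u_t\|^2+\nu_t^2)
$$
for a constant $K_1$.

Let $\Lambda_t=v_t+\varphi(\mu_t)/(2K_1)+K_2$. Because the lower bound in (5.4) is linear in $\|\mu\|$, we can choose $K_2$ so that $\|\mu_t\|^2/K\le\Lambda_t\le K(1+\|\mu_t\|^2)$. Young's inequality gives
$$
\Lambda_{t+1}\le\Lambda_t-\big(\|\mu_t\|^2+\|u_t\|^2\big)/K+K(1+\nu_t^2). \tag{5.7}
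$$
Thus $\Lambda_{t+1}\le(1-1/K)\Lambda_t+K(1+\nu_t^2)$, and so $\Lambda_t\le K(1+\max_{s<t}\nu_s^2)$. This bounds $\mu_t$. The input $u_t$ does not depend on $\nu_t$, so we may set $\nu_t=0$ in (5.7) and use $\Lambda_{t+1}\ge0$ to bound it. ∎

#### 5.2.1 Proof of Theorem 3.3

We telescope the Bellman equation of the wrong model, in the manner of the simulation lemma [16]. Primes refer to $\theta'$, and $d=d(\theta,\theta')$. Let $\tau$ be the first time that $|\nu'_t|>\bar\nu$, with $\tau=\infty$ if this never happens.

By Lemma 5.5, there is $\beta=K\sqrt{\log T}$ such that $\|\mu_t'\|,\|u_t\|\le\beta$ for $t\le\tau$ and $|y_t|\le\beta^2$ for $t<\tau$. Lemma 5.3 therefore applies on $\{t\le\tau\}$. On this event,
$$
\nu_t'=\frac{u_t^\top(C\mu_t-C'\mu_t')+\varsigma_t\nu_t}{\varsigma_t'},\qquad |\nu_t'-\nu_t|\le\epsilon(1+|\nu_t|),\qquad \epsilon:=K\beta^{11}d,
$$
where $\nu_t$ is standard normal given the past.

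Suppose first that $\epsilon\le1$. The true conditional stage cost $\ell_t$ differs from the modelled one by at most $K\beta\epsilon$. By (5.5), replacing $\nu_t$ by $\nu_t'$ changes the expected next value by at most $K\beta\epsilon$. The Bellman equation for $\theta'$ thus gives, on $\{t\le\tau\}$,
$$
\ell_t\le V'_{h-t}(\mu'_t,P'_t)-\mathbb E\big[V'_{h-t-1}(\mu'_{t+1},P'_{t+1})\mid\text{past}\big]+K\beta\epsilon .
$$
The event $\{t\le\tau\}$ is determined by the past, and $V'\ge0$. Summing bounds the expected cost through time $\tau$ by $V_h'(0,\Gamma')+Kh\beta\epsilon$.

The guard can trigger only if some $|\nu_t|>4\sqrt{\log T}$, which has probability at most $2T^{-7}$. All inputs are bounded by $\beta$, so $\mathbb E\|x_t\|^4\le K\beta^4$. By Cauchy–Schwarz, the expected cost after $\tau$ is at most $K$.

If instead $\epsilon>1$, the whole cost is at most $Kh\beta^2\le Kh\beta^2\epsilon$. In both cases the cost is at most
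$$
V_h'(0,\Gamma')+K(1+hd\log^7T). \tag{5.8}
$$
Now exchange the roles of $\theta$ and $\theta'$ in (5.8). No policy on $\theta'$ costs less than $V_h'(0,\Gamma')$, so
$$
V_h'(0,\Gamma')\le V_h(0,\Gamma)+K(1+hd\log^7T).
$$
Substituting this into (5.8) proves the theorem. ∎

### 5.3 Proof of Theorem 3.1

For the lower bound, the systems (3.1) with $m=L=1$ and $|\Theta|\le1$ satisfy Assumption 1, and Theorem 3.2 applies. For larger $n$ or $p$, append disconnected states and inputs. This only enlarges the energy budget of the free experiment by a factor $p/3$.

For the upper bound, let $M=\min\{\max\{N,\lceil T^{2/3}\rceil\},T^2\}$. The learner proceeds as follows.

1. Collect $M$ samples with $\mathcal N(0,I)$ inputs and form $\hat\theta$ by Lemma 3.4. If $N\ge M$, use the free experiment and set $M_0=0$. Otherwise use the first $M_0=M$ control steps.
2. Apply zero inputs for $j=\lceil4\log T/\log(1/\rho)\rceil$ steps.
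3. Run the guarded policy of $\hat\theta$ for the remaining $h=T-M_0-j$ steps.

If $h\le0$, then $T\le K$ and the claim is trivial. The first two phases cost at most $K(M_0+j)$.

Given the data and $x_{M_0}$, the third phase starts from $\mathcal N(A^jx_{M_0},\Gamma-A^j\Gamma(A^j)^\top)$. This covariance lies in $\mathcal P$, so by Pinsker's inequality the law is within $KT^{-4}(1+\|x_{M_0}\|)$ of $\mathcal N(0,\Gamma)$ in total variation. We can therefore couple the starting state to an $\mathcal N(0,\Gamma)$ vector independent of $\hat\theta$, with failure probability at most $KT^{-4}$. The cost of the third phase has $L^2$ norm at most $KT\log T$, so failure of the coupling contributes at most $K$.

Theorem 3.3 and Lemma 3.4 now bound the learner's expected cost by
$$
V_h(0,\Gamma)+K\big(M_0+\log T+TM^{-1/2}\log^8T\big).
$$
For the benchmark, the belief after one step from $x_0=0$ is $(Bu_0,\Sigma_w)$. By (5.4),
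$$
J_T^\star(\theta)=\min_u\big\{\|u\|^2+V_{T-1}(Bu,\Sigma_w)\big\}\ge V_{T-1}(0,\Gamma)-K\ge V_h(0,\Gamma)-K .
$$
Since $M_0\le1+r$ and $TM^{-1/2}\le1+r$, the upper bound follows. ∎

## 6 Conclusion and Discussion

We determined the minimax cost of learning to control a stable Gaussian system from bilinear observations, up to logarithmic factors and constants of the class. Estimation keeps its $N^{-1/2}$ rate, but control loses the quadratic insensitivity to model error that it enjoys under linear observations. In the worst case, white-noise exploration followed by planning has the optimal exponents.

Several questions remain. First, what is the sharp dependence on dimension? We have not matched the factor $(p^2L)^{1/3}$ from above, and our example needs three inputs.

Second, which individual systems admit smaller regret? Our example combines a corner in the optimal cost with optimal policies that reveal nothing about the unknown parameter. Excluding either feature may restore the $\sqrt T$ rate.

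Finally, our upper bound is statistical. It uses exact model fitting and dynamic programming, and it relies on nondegenerate Gaussian noise. Guarantees for practical planners such as [8], or for the heavy-tailed noise allowed in [1], are not covered here.

## A Proofs of Supporting Results

### A.1 Proof of Lemma 5.2

Contraction of the Riccati map is classical [17]. We need it uniformly over unbounded inputs.

Suppose $P\preceq(1+\alpha)P'$ with $\alpha\ge0$. Then (2.2) gives $P_+-\Sigma_w\preceq(1+\alpha)(P_+'-\Sigma_w)$. Since $\Sigma_w\succeq P_+'/(\kappa\|\Gamma\|)$,
$$
P_+\preceq P'_++\alpha(P_+'-\Sigma_w)\preceq(1+\gamma\alpha)P_+'
$$
for a constant $\gamma<1$, which we may enlarge to at least $\sqrt\rho$. On $\mathcal P$ we can start with $\alpha\le K$. Iterating, and exchanging $P$ and $P'$, gives $\|P_t-P_t'\|\le K\gamma^t$.

With $v=C^\top u/\sigma_z$, the gain is $g=APv/\sqrt{1+v^\top Pv}$. On $\mathcal P$ we have $\|v\|/\sqrt{1+v^\top Pv}\le\sqrt\kappa$. Hence $g$ and its derivative in $P$ are bounded on the convex set $\mathcal P$, uniformly in $v$. ∎

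### A.2 Proof of Lemma 5.3

For fixed inputs, the filter performs Gaussian conditioning. With $R_{-k}=R_k^\top$, define
$$
\bar o_s=\sum_{i<s}G_{s-1-i}u_i,\qquad \zeta=(y_s-u_s^\top\bar o_s)_{s<t},
$$
$$
\Xi=[R_{t-s}u_s]_{s<t},\qquad \Omega=\sigma_z^2I+[u_i^\top R_{i-s}u_s]_{i,s<t}.
$$
Then
$$
C\mu_t=\bar o_t+\Xi\,\Omega^{-1}\zeta,\qquad CP_tC^\top=R_0-\Xi\,\Omega^{-1}\Xi^\top . \tag{A.1}
$$

Let $\|\cdot\|_\infty$ be the maximum absolute row sum. In this norm, $\bar o_t$, $\Xi$ and $\Xi^\top$ are at most $K\beta$, while $\zeta$ and $\Omega$ are at most $K\beta^2$. Their differences between the two models obey the same bounds multiplied by $d(\theta,\theta')$.

To bound $\Omega^{-1}$, we use the conjugation argument of Combes and Thomas [18]. Let $D_\alpha=\operatorname{diag}(e^{\alpha s})_{s<t}$. The $(i,s)$ entry of $D_\alpha\Omega D_\alpha^{-1}-\Omega$ is at most $K\beta^2\rho^{|i-s|}|e^{\alpha(i-s)}-1|$ in absolute value. Take $|\alpha|=1/(K\beta^2)$ with $K$ large. Bounding row and column sums shows that this matrix has spectral norm at most $1/(2\kappa)$.

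Since $\Omega\succeq\kappa^{-1}I$, it follows that $\|D_\alpha\Omega^{-1}D_\alpha^{-1}\|\le2\kappa$. Using both signs of $\alpha$ gives $|(\Omega^{-1})_{is}|\le2\kappa e^{-|\alpha||i-s|}$, and hence $\|\Omega^{-1}\|_\infty\le K\beta^2$.

Now subtract (A.1) for the two models one factor at a time, using $\Omega^{-1}-\Omega'^{-1}=\Omega^{-1}(\Omega'-\Omega)\Omega'^{-1}$. Each resulting term is at most $K\beta^9d(\theta,\theta')$. ∎

### A.3 Proof of Lemma 3.4

Let $o_t=Cx_t$. Under white inputs, its stationary autocovariance is
$$
S_k=R_k+\sum_{j\ge0}G_{j+k}G_j^\top . \tag{A.2}
$$
For $k\le k_0=\lceil\log M/\log(1/\rho)\rceil$, with sums over $0\le t<M$, define
$$
\hat G_k=\frac1M\sum_ty_tu_tu_{t-k-1}^\top,\qquad \hat S_k=\frac1M\sum_ty_ty_{t-k}u_tu_{t-k}^\top\quad(k\ge1),
$$
$$
\hat S_0=\frac1{2M}\sum_ty_t^2(u_tu_t^\top-I),\qquad \hat\sigma^2=\frac1M\sum_ty_t^2-\operatorname{tr}\hat S_0 .
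$$
Set $\hat G_k=\hat S_k=0$ for $k>k_0$. This truncation causes total error at most $K/M$.

**• Bias.** Integrating out $u_t$ and $z_t$ gives
$$
\mathbb E[y_tu_tu_{t-k-1}^\top]=G_k\ \ (t>k),\qquad \mathbb E[y_t^2(u_tu_t^\top-I)]=2\,\mathbb E[o_to_t^\top],\qquad \mathbb Ey_t^2=\mathbb E\|o_t\|^2+\sigma_z^2 .
$$
For $1\le k\le t$, the pair $(o_t-G_{k-1}u_{t-k},\,o_{t-k})$ is independent of $u_{t-k}$, whose odd moments vanish. Therefore
$$
\mathbb E[y_ty_{t-k}u_tu_{t-k}^\top]=\mathbb E[o_to_{t-k}^\top u_{t-k}u_{t-k}^\top]=\mathbb E[o_to_{t-k}^\top].
$$
By stability, the mean of each $t$-th summand is within $K\rho^t$ of its stationary value. Every estimator with $k\le k_0$, and $\hat\sigma^2$, thus has bias at most $K/M$.

**• Variance.** Resampling $(u_s,w_s,z_s)$ leaves $y_t$ unchanged for $t<s$, and changes it by at most $K\rho^{t-s}$ in $L^8$ for $t\ge s$. Each summand is built from products of at most four factors bounded in $L^8$. Hence each unnormalized sum changes by at most $K$ in $L^2$, uniformly in $k$. By the Efron–Stein inequality, each entry of each estimator has variance at most $K/M$.

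**• Fitting a model.** Let $\hat\theta$ minimize
$$
\sum_k\big(\|G_k'-\hat G_k\|+\|S_k'-\hat S_k\|\big)+|\sigma_z'^2-\hat\sigma^2|
$$
over $\theta'$ in the compact set $\mathcal M$. At the true system, this objective has mean at most $K\log M/\sqrt M$. By the triangle inequality, the same bound, doubled, holds for the distance between the $(G,S,\sigma_z^2)$ of $\hat\theta$ and those of $\theta$. Finally, (A.2) and $\sum_k\|G_k\|\le K$ show that $d(\hat\theta,\theta)$ is at most $K$ times this distance. ∎
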